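# No Forward Process Beats Variance Exploding Diffusion: The Optimal Trade-off Between Iterations and Work

Claude

*Autonomous unpublished manuscript*

## Abstract

Analyses of iteration complexity have compared variance exploding (VE) diffusion with a few other forward processes. We compare it with all data-independent forward processes at once. The corruption and the bounded regression target are arbitrary. The network may hold $Q$ bits of data-dependent parameters and may call the VE score $Q$ times inside each evaluation. The sampler runs $K$ iterations, each with $P$ parallel evaluations. Under bounded support and inverse-polynomial $L_2$ accuracy, we prove that every such model that works for all data in dimension $d$ satisfies
$$K^2\log(2PQ)\ \ge\ d^{1-o(1)}.$$
We also give a predictor-corrector algorithm with which the VE process attains this trade-off. Thus a forward process can polynomially improve on $\sqrt d$ iterations only by paying $\exp(d^{\Omega(1)})$ in network size or parallel work. The proof constructs a code whose $d^{1/2-o(1)}$ blocks become visible one after another as Gaussian noise decreases. It then shows that no denoising target computable by a small network lets a sampler skip ahead in this order.

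## 1 Introduction

A diffusion model has three parts: a forward process that corrupts the data, a network trained by regression on the corrupted data, and a sampler that calls the network. The usual forward processes are linear SDEs,
$$\mathrm dX_t=-f(t)X_t\,\mathrm dt+g(t)\,\mathrm dB_t,\qquad X_0\sim q_0 .$$
The choice $f=0$, $g(t)=\sqrt{2t}$ gives the VESDE of Karras et al. (2022).

Yang, Jiang and Li (2025) ask why this process performs so well. They prove polynomial iteration complexity under bounded support, and use their upper bounds to compare it with an earlier VESDE and with the variance preserving (VP) SDE. The complexity of the VE process itself has since been determined: $\tilde\Theta(\sqrt d)$ score evaluations are necessary and sufficient (Xun and Price, 2026; Chen et al., 2026).

The design space is much larger than these three processes. It includes momentum variables (Dockhorn et al., 2022), heavy-tailed noise (Xu et al., 2022), hidden noise levels (Kadkhodaie et al., 2026), masking and fixed encoders. Neither a comparison of upper bounds nor a lower bound for Gaussian scores limits what another design might achieve. This leaves the following question.

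*Is there a forward process that needs substantially fewer iterations than VESDE, without needing a much larger network?*

### 1.1 Our Contributions

We show that the answer is no, in the worst case over data with bounded support. Table 1 summarizes the results.

**Every forward process: a square-root barrier.** Theorem 1 proves $K^2\log(2PQ)\ge d^{1-o(1)}$ with no structural assumption on the corruption. The network is powerful enough to run an entire VE sampler inside one evaluation. The theorem says that no data-independent regression target can make use of this power.

**VESDE: parallel evaluations save little.** Theorem 2 shows that $d^{1/2-o(1)}$ iterations are necessary even when each iteration makes polynomially many score calls at arbitrary noise levels. This matches the exponent in the upper bound of Anari et al. (2025).

**VESDE: optimal along the trade-off.** Theorem 3 samples in $K$ iterations with $\exp(\tilde O(d/K^2))$ parallel score calls. This matches Theorem 1 up to a factor $d^{o(1)}$ in the exponent.

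| Forward process | Calls per iteration | Iterations | Reference |
|---|---|---|---|
| VESDE | $1$ | $\tilde O(d^2)$ | Yang et al. (2025) |
| VESDE | $1$ | $\tilde O(\sqrt d)$ | Chen et al. (2026) |
| VESDE | $1$ | $\tilde\Omega(\sqrt d)$ | Xun and Price (2026) |
| VESDE | $\mathrm{poly}(d)$ | $\tilde O(\sqrt d)$ | Anari et al. (2025) |
| Any, network size $Q$ | $P$ | $\ge d^{1/2-o(1)}/\sqrt{\log (2PQ)}$ | Theorem 1 |
| VESDE | $P$ | $\ge d^{1/2-o(1)}/\sqrt{\log (2P)}$ | Theorem 2 |
| VESDE | $P\ge\mathrm{poly}(d)$ | $\tilde O(1+\sqrt{d/\log P})$ | Theorem 3 |

Table 1: Dependence on the dimension at constant accuracy.

## 2 Related Work

**Lower bounds.** Xun and Price (2026) use a random codebook of hidden rate, which forces a sampler to search over Gaussian noise levels. We borrow the hidden rate and place one at every node of a tree. Chen and Wang (2026) compare Gaussian, uniform and masked diffusion on random codebooks. Anari, Gao and Rubinstein (2024) prove an $\tilde\Omega(d^{1/3})$ bound on parallel rounds for counting oracles, using layers that must be discovered in order. Kou and Wang (2026) give lower bounds for parallel diffusion sampling. The last two works are the closest precedents for Theorem 2. We know of no earlier lower bound of the kind in Theorem 1.

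**Upper bounds.** The $\tilde O(\sqrt d)$ sequential bound is due to Chen et al. (2026) and the concurrent preprint arXiv:2612.27482. Hu et al. (2025) and Anari et al. (2025) draft a trajectory with a frozen denoiser and verify it in parallel. Theorem 3 adapts their idea and uses a standard discretization estimate in the style of Benton et al. (2024). Its role is to show that Theorem 1 is tight.

**Tools from other areas.** Our code uses the polar transform (Arıkan, 2009) with large random kernels (Guruswami et al., 2020). Mahdavifar and Vardy (2011) use polarization for secrecy. Zou et al. (2015) study layered decoding and secrecy for a fixed number of layers, whereas we need nearly $\sqrt d$ layers at block length $d$. We handle data-dependent parameters by the multi-instance method (Impagliazzo and Kabanets, 2010; Chung et al., 2020).

## 3 Variance Exploding and General Diffusion Models

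### 3.1 The Variance Exploding Diffusion Model

Let $q_t$ be the law of $X_t=X_0+tZ$, where $Z\sim\mathcal N(0,I_d)$. Tweedie's formula gives $\mathbb E[X_0\mid X_t=x]=x+t^2\nabla\log q_t(x)$. The model approximates the score by a function $s_t$.

### 3.2 General Forward Processes

**Definition 1.** A *forward process* is a Markov kernel, not depending on $q_0$, that maps $X_0$ to a pair $(Y,F)$. The input $Y$ lies in a standard Borel space. The target $F$ lies in the unit ball of a Euclidean space of any dimension. The *denoiser* is $D(y)=\mathbb E[F\mid Y=y]$ for $X_0\sim q_0$. A function $\hat D$ is *$\eta$-accurate* if $\mathbb E\|\hat D(Y)-D(Y)\|^2\le\eta^2$.

The time index and any side information are part of $Y$ if the network sees them. Polynomially many networks can be merged by adding their index to $Y$, at a polynomial cost in accuracy. After clipping and rescaling, $F$ can be the data, the noise, a velocity or a list of higher moments.

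**Definition 2.** A *network of size $Q$* is a deterministic procedure with a parameter string $a\in\{0,1\}^Q$. On input $y$, it makes at most $Q$ adaptive calls to the VE score estimate $s$ and returns a vector. All other computation is free.

**Definition 3.** A *$(K,P)$-sampler* is a randomized algorithm that evaluates a given function in $K\ge1$ adaptive iterations, at up to $P$ inputs per iteration. It has no other access to $q_0$. It *reaches* $q_0$ if, with probability greater than $1/10$, its output is at distance less than $R/40$ from the support of $q_0$. Here $R$ is the diameter in Assumption 1 below.

Reaching $q_0$ is weaker than the usual guarantees. By Markov's inequality, it holds if the output is within total variation $1/2$ of a law that is within $W_2$ distance $R/80$ of $q_0$.

**Notations.** The letters $c,C$ denote positive absolute constants. Entropies are in bits. We write $\Gamma_d=\exp(C\sqrt{\log d\,\log\log d})=d^{o(1)}$, with $C$ sufficiently large.

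## 4 Lower Bound for Every Forward Process

We use the two basic assumptions of Yang et al. (2025), with accuracy granted at every positive noise level.

**Assumption 1.** The support of $q_0$ lies in a compact set of diameter $R$ that contains $0$.

**Assumption 2.** For every $t>0$, $\ \mathbb E_{q_t}\|s_t-\nabla\log q_t\|^2\le\epsilon_{\rm score}^2/t^2$.

A forward process *has size $Q$ at accuracy $\eta$* if there is a network of size $Q\ge1$ with the following property: for every $q_0$ and $s$ satisfying these assumptions, some parameter string makes the network $\eta$-accurate.

**Theorem 1.** *Fix $A\ge1$. Let $d\ge d_0(A)$ and $\eta,\epsilon_{\rm score}\in[d^{-A},1]$. Consider a forward process that has size $Q$ at accuracy $\eta$. Suppose that a $(K,P)$-sampler reaches every $q_0$ satisfying Assumption 1, given any $10\eta$-accurate denoiser for this process. Then*
$$K^2\log(2PQ)\ \ge\ d/\Gamma_d^2 .$$

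**Remark 1.** Some restriction on the network is to be expected. Random hashing can isolate a sample from a distribution, as in the line of work of Jerrum et al. (1986), so a hashing channel could move the whole difficulty of sampling into the denoiser. Definition 2 charges for this. It is otherwise generous, since the parameters may come from unlimited training and the VE score is a subroutine.

**Remark 2.** The theorem does not cover learned encoders, distillation or consistency training (Song et al., 2023), whose inputs or targets depend on a model of the data. Size is measured relative to the VE score, so the result is not a circuit lower bound. As is usual in this literature, the sampler must work with every sufficiently accurate estimate.

### 4.1 VESDE with Parallel Evaluations

For VESDE, the bound holds even if the sampler has an accurate score at every noise level.

**Theorem 2.** *Fix $A\ge1$. Let $d\ge d_0(A)$ and $\epsilon_{\rm score}\in[d^{-A},1]$. Suppose that a $(K,P)$-sampler that calls $s$ reaches $q_0$ whenever Assumptions 1 and 2 hold. Then $K^2\log(2P)\ge d/\Gamma_d^2$.*

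## 5 Guarantee for VESDE

### 5.1 A Predictor-Corrector Algorithm

Fix $\epsilon\le1/8$ and an early stopping time $\delta\le R$. Put
$$T=R/\epsilon,\qquad \Lambda=\log(T/\delta),\qquad n=\big\lceil4\Lambda\max\{d\Lambda/\epsilon^2,\ 4R^2/\delta^2\}\big\rceil .$$
Choose $r$ so that the grid $\theta_i=T^{-2}(1+r)^i$ ends at $\theta_n=\delta^{-2}$. Let $h_i=r\theta_i$ and $t_i=\theta_i^{-1/2}$. Let $\hat m_i(\xi)$ be the projection of $\xi/\theta_i+t_i^2s_{t_i}(\xi/\theta_i)$ onto the ball of radius $R$.

**Algorithm 1** (budget $u$). Draw $\xi_0\sim\mathcal N(0,\theta_0I)$. Set $i=0$ and $M=e^{2u+1}$. While $i<n$, run the following stage.

1. **Predictor.** Evaluate $m=\hat m_i(\xi_i)$. Draw $\lceil2Mu\rceil$ independent drafts $\xi_{l+1}=\xi_l+h_lm+\sqrt{h_l}Z_l$, $i\le l<n$.
2. **Parallel evaluation.** Compute $g_l=\hat m_l(\xi_l)-m$ along all drafts. Cut each draft at the first $i'>i$ such that $\mathcal E:=\sum_{i\le l<i'}h_l\|g_l\|^2\ge u$, or $\theta_{i'}\ge2\theta_i$, or $i'=n$.
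3. **Corrector.** Accept each draft independently with probability $\min\{1,W/M\}$, where
$$W=\exp\Big(\sum_{i\le l<i'}\sqrt{h_l}\langle g_l,Z_l\rangle-\mathcal E/2\Big).$$
Move to the endpoint $(i',\xi_{i'})$ of the first accepted draft.

Return $\xi_n/\theta_n$. Return $0$ instead if a stage accepts no draft, or if the number of stages exceeds $J_0/\sqrt\epsilon$, where $J_0=C\Lambda(1+\sqrt{d/u})$.

### 5.2 The Theoretical Guarantee

**Theorem 3.** *Suppose Assumption 1 holds, and Assumption 2 holds on the grid with $\epsilon_{\rm score}\le n^{-1/2}$. For $u\ge\log(2n/\epsilon)$, the output of Algorithm 1 is within total variation $4\epsilon$ of $q_\delta$. Each iteration makes at most $e^{5u}$ score calls. The expected number of iterations is*
$$O\big(\log(T/\delta)\,(1+\sqrt{d/u})\big),$$
*and the worst-case number obeys the same bound multiplied by $\epsilon^{-1/2}$.*

**Corollary 1.** *Let $\eta=d^{-2}$, $\epsilon_{\rm score}=d^{-3}$ and $C\log d\le K\le\sqrt d$. Over all forward processes and $K$-iteration samplers satisfying the hypotheses of Theorem 1, the minimum of $\log(2PQ)$ is $d^{1\pm o(1)}/K^2$. VESDE attains this order with $Q=1$.*

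### 5.3 Technical Challenge

**Proof Sketch.** The hard distribution encodes a random path $z=(z_1,\dots,z_N)$ in a hidden tree. We need its VE score to be cheap to compute from the tree. We also need every sampler to advance only a few levels per iteration.

**Releasing the path in order.** The first requirement is met by the following code.

**Proposition 1.** *Let $d$ be large, let $1\le u\le d/\Gamma_d$ be an integer, and put $\zeta=e^{-\log^2d}$. There are $N$ with $\sqrt{d/(u\Gamma_d)}\le N\le d$ and laws $\mu_z$ on $\{\pm1\}^d$, indexed by $z\in(\{0,1\}^u)^N$, whose supports are pairwise at distance at least $\sqrt d/10$. Write $\mu_{z,t}=\mu_z*\mathcal N(0,t^2I)$. For every $t>0$ there are $j=j(t)\in[N]$ and a map $\mathrm{Dec}_t$ such that:*

*(a) for every $z$, $\ \mathrm{Dec}_t(y)=z_{<j}$ with probability at least $1-\zeta$ under $y\sim\mu_{z,t}$;*

*(b) $\mathrm{TV}(\mu_{z,t},\mu_{z',t})\le\zeta$ whenever $z_{\le j}=z'_{\le j}$.*

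Giving each block its own $d/N$ coordinates would make its transition width about $\sqrt{N/d}$. Only about $d^{1/3}$ such transitions fit in a bounded interval. We instead let the blocks share coordinates. In a polar transform with large kernels, neighboring bits have almost identical transitions. The next level of the transform can therefore place their descendants at disjoint noise levels.

**Arbitrary corruption.** For the second requirement, we follow the likelihood of an input $y$ as the levels of the tree are revealed. If $y$ was chosen without knowledge of the next $k$ levels, this likelihood is a martingale over those levels and rarely grows much. Without such growth, a small network can locate the true path only if $y$ matches $k$ hidden branching rates. This has probability at most $2^{-k}$. Hence a denoiser that ignores everything after the first stretch without growth is almost as accurate as any small network. That denoiser reveals only $k=O(\log d)$ new levels per iteration.

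## 6 Conclusion

Among data-independent forward processes, VESDE attains the optimal worst-case trade-off between iterations and work, up to $d^{o(1)}$ in the exponent. Within this model, a polynomial improvement at polynomial cost requires either structure in the data or a training problem that depends on the data. The results are asymptotic. We leave open whether $\Gamma_d$ can be made polylogarithmic, and whether the barrier holds for distributions with short descriptions under a cryptographic assumption.

# Appendix

## A The Proof for the Code

We prove Proposition 1, using Lemma 5 of Appendix E. The symbols introduced in this appendix are local to it. Put
$$L=\big\lceil e^{\sqrt{\log d\log\log d}}\big\rceil,\qquad\lambda=\log^3d,\qquad\gamma=\lambda/\sqrt L,\qquad w=\lfloor1/(10\gamma)\rfloor .$$
Let $r\ge0$ be the largest integer with $d_1:=L^{r+1}u\le d/2$, and set $N=w^r$. We have $w\ge\sqrt L/(20\lambda)$ and $r\le\log d/\log L$, so
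$$N^2u\ge\frac{d}{2L^2(20\lambda)^{2r}}\ge\frac d{\Gamma_d}.$$
Let $\zeta_0=Cde^{-c\lambda^2}$. For a uniform bit vector $U$, write $Y_\theta=\sqrt\theta(-1)^U+Z$. This is equivalent to an observation at noise level $t=\theta^{-1/2}$.

### A.1 The Transform

Let $n_0=\dots=n_{r-1}=L$ and $n_r=Lu$. For $0\le\ell\le r+1$ we define a random invertible linear map on $n_0\cdots n_{\ell-1}$ bits. Its outputs $B_\alpha$ are indexed by $\alpha\in[n_0]\times\dots\times[n_{\ell-1}]$, in lexicographic order.

Level $0$ is the identity on one bit. For level $\ell+1$, apply $n_\ell$ independent copies of the level-$\ell$ map to disjoint blocks. For each $\alpha$, multiply the vector of the $n_\ell$ copies of $B_\alpha$ by an independent, uniformly random invertible matrix over $\mathbb F_2$. Call the result $(B_{\alpha f})_{f\in[n_\ell]}$.

Define
$$h_\alpha(\theta)=H\big(B_\alpha\mid Y_\theta,\ \text{the matrices},\ (B_\beta)_{\beta<\alpha}\big).$$
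This function is continuous and nonincreasing in $\theta$, and $h_\emptyset$ decreases from $1$ to $0$. Given the matrices, the bits before $B_{\alpha1}$ are in bijection with all copies of $(B_\beta)_{\beta<\alpha}$. Hence Lemma 5 applies with $n=n_\ell$, $h=h_\alpha(\theta)$ and $h_f=h_{\alpha f}(\theta)$.

### A.2 Selecting the Bits

We select a $w$-ary tree of indices of depth $r$. Each selected $\alpha$ receives an interval $[a_\alpha,b_\alpha]$ such that
$$\tfrac34\ge h_\alpha(a_\alpha),\qquad h_\alpha(b_\alpha)=h_\alpha(a_\alpha)-4\gamma\ge\tfrac14. \tag{1}$$
For the root, such an interval exists by continuity.

Given a selected $\alpha$ of depth $\ell$, put $f_\alpha=\lceil n_\ell(h_\alpha(b_\alpha)+\gamma)\rceil$. Since $\gamma n_\ell\ge1$,
$$f_\alpha+\gamma n_\ell\le n_\ell(h_\alpha(a_\alpha)-\gamma). \tag{2}$$
If $\ell<r$, select the children $\alpha f$ with $f_\alpha<f\le f_\alpha+w$. Note that $w\le\gamma L$. By Lemma 5, each child has entropy at least $1-\zeta_0$ at $a_\alpha$ and at most $\zeta_0$ at $b_\alpha$. Moreover,
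$$0\le h_{\alpha f}(\theta)-h_{\alpha(f+1)}(\theta)\le\gamma\qquad\text{for }\theta\in[a_\alpha,b_\alpha].$$

Start the first child's interval where its entropy is $3/4$. End each child's interval when its entropy has dropped by $4\gamma$, and start the next child's interval at that point. The total drop is at most $5\gamma w\le1/2$. By the intermediate value theorem, all these intervals exist inside $[a_\alpha,b_\alpha]$ and satisfy (1).

Now consider the $d_1$ output bits at level $r+1$. For a selected $\alpha$, let $\mathbf B_\alpha$ be the bits whose index begins with $\alpha$, and let $\mathbf B_{<\alpha}$ be all earlier bits. The *frozen bits* $\Phi_\alpha$ are those whose index begins with $\alpha f$ for some $f\le f_\alpha$.

List the selected leaves as $\alpha_1<\dots<\alpha_N$. *Block $j$* consists of the $u$ bits $\alpha_jf$ with $f_{\alpha_j}<f\le f_{\alpha_j}+u$. Note that $u\le\gamma n_r$. Let $\Phi_\alpha^+$ be $\Phi_\alpha$, together with the block of $\alpha$ if $\alpha$ is a leaf.

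Later levels act invertibly on the copies of each bit, and entropy is additive over independent copies. Conditionally on the matrices, Lemma 5 and (2) therefore give
$$|\Phi_\alpha^+|-H(\Phi_\alpha^+\mid Y_{a_\alpha},\mathbf B_{<\alpha})\le d\zeta_0, \tag{3}$$
$$H(\mathbf B_\alpha\mid Y_{b_\alpha},\mathbf B_{<\alpha},\Phi_\alpha)\le d\zeta_0. \tag{4}$$
Fix matrices for which the left sides, summed over all selected $\alpha$, total at most $\zeta_1=2d^2\zeta_0$. By data processing, the same bound holds if $a_\alpha$ is decreased in (3) or $b_\alpha$ is increased in (4).

The first $d_1$ coordinates under $\mu_z$ are $(-1)^U$, where $U$ is uniform subject to all frozen bits being $0$ and block $j$ being $z_j$ for every $j$.

### A.3 Decoding and Hiding

Given $\theta$, let $j$ be the first index with $b_{\alpha_j}>\theta$, or $j=N$ if there is none. We first take $U$ uniform, and then pass to fixed values by the symmetry $(U,Y)\mapsto(U+U_0,(-1)^{U_0}Y)$.

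*Decoding.* Suppose $j>1$. List in order the selected left siblings of the nodes on the path to $\alpha_{j-1}$, followed by $\alpha_{j-1}$ itself. Every listed node has $b_\alpha\le\theta$. For each of them, $\mathbf B_{<\alpha}$ consists of frozen bits and bits of earlier listed nodes. Together, the listed nodes contain blocks $1,\dots,j-1$.

By (4) and the chain rule, these blocks have entropy at most $\zeta_1$ given $Y_\theta$ and all frozen bits. Their maximum a posteriori estimate therefore errs with probability at most $\zeta_1$. Ties have probability zero, because distinct cosets have distinct real-analytic likelihoods. By symmetry, the error probability is the same for every value of $U$. This proves (a).

*Hiding.* Suppose $j<N$, since otherwise (b) is trivial. Every selected node lying entirely after $\alpha_j$ has $a_\alpha>\theta$. Let $M$ collect the bits $\Phi_\alpha^+$ of these nodes. Let $M'$ collect the remaining frozen bits and blocks, all of which come earlier.

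By (3) and the chain rule, $I(M;Y_\theta\mid M')\le\zeta_1$. This mutual information is the average of
$$\mathrm{KL}\big(\mathrm{Law}(Y_\theta\mid M,M')\,\|\,\mathrm{Law}(Y_\theta\mid M')\big).$$
By symmetry, the divergence does not depend on the value of $(M,M')$. Pinsker's inequality and the triangle inequality give (b) on the first $d_1$ coordinates, with error $\sqrt{2\zeta_1}$.

### A.4 Separating the Supports

The remaining $d'=d-d_1\ge d/2$ coordinates are $(-1)^{U'}$, drawn independently given $z$. For an invertible matrix $G'$, let $U'$ be uniform subject to the first $\lfloor d'/16\rfloor$ bits of $G'U'$ being $0$ and the next $Nu$ bits being $z$. Here $Nu\le d_1/L\le d'/16$.

Choose $G'$ uniformly at random. There are at most $2^{0.046d'}$ nonzero vectors of weight at most $d'/200$. Each satisfies the zero constraints with probability at most $2^{-\lfloor d'/16\rfloor}$. Thus, with probability $1-o(1)$, supports for distinct $z$ differ in at least $d/400$ coordinates. This gives Euclidean distance at least $\sqrt d/10$.

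Since $h_\emptyset(b_\emptyset)\ge1/4$, Lemma 5(i) with margin $1/8$ shows that the constrained bits have mutual information at most $Cde^{-cd}$ with the observation at $b_\emptyset$, on average over $G'$. By Markov's inequality, we can fix $G'$ with both properties, after doubling $C$.

If $j<N$, then $\theta<b_\emptyset$. The symmetry argument above shows that these coordinates add at most $Ce^{-cd}$ to the error in (b). For large $d$, all errors are below $\zeta$. ∎

## B The Proof for VESDE with Parallel Evaluations

Both lower bounds are invariant under rescaling, so we take $R=2\sqrt d$.

### B.1 The Hard Distribution

Let $u$ be a multiple of $4$ and $\Sigma=\{0,1\}^u$, and take the code of Proposition 1. Independently for each word $v$ over $\Sigma$ of length less than $N$:

- draw $\rho_v$ uniformly from the integers in $[u/4,u/2]$;
- draw a uniformly random set $S_v\subset\Sigma$ of size $2^{\rho_v}$.

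Call $\mathcal S=(S_v)$ the *tree*. Draw a path $z$ by choosing $z_{i+1}$ uniformly from $S_{z_{\le i}}$, and then draw $X_0\sim\mu_z$. Let $q_0$ be the law of $X_0$ given $\mathcal S$. It satisfies Assumption 1.

Let $\mathcal F_i=\sigma(S_v:|v|<i)$, and let $\nu_i$ be the law of $z$ given $\mathcal F_i$. Under $\nu_i$, the path follows the tree for $i$ steps and is uniform afterwards.

**Lemma 1.** *If $\hat X$ depends only on $\mathcal F_{N-1}$ and independent randomness, then $\mathbb P(\mathrm{dist}(\hat X,\mathrm{supp}\,q_0)<R/40)\le2^{-u/2}$.*

*Proof.* The supports of the $\mu_z$ are $R/20$ apart, so at most one is at distance less than $R/40$ from $\hat X$. For that $z$, the event $z_N\in S_{z_{<N}}$ has conditional probability at most $2^{-u/2}$. ∎

### B.2 A Cheap Score

Put $s_t(y)=(\hat m_t(y)-y)/t^2$, with $\hat m_t$ defined as follows. If $t<t_*:=\epsilon_{\rm score}/(6\sqrt d)$, let $\hat m_t(y)=\mathrm{sign}(y)$. Otherwise, let $j=j(t)$ and $v=\mathrm{Dec}_t(y)$.

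- If $v$ is not a path in the tree, let $\hat m_t(y)=0$.
- If it is, let $\hat m_t(y)=m^v(y)$. Here $m^v$ is the posterior mean of $X_0$ under the prior in which $z_{<j}=v$, $z_j$ is uniform on $S_v$, and $z_{>j}$ is uniform.

**Lemma 2.** *For every tree, $s$ satisfies Assumption 2. Each evaluation reads at most $N$ of the sets $S_v$.*

*Proof.* The second claim is immediate. For the first, we must show $\mathbb E\|\hat m_t(X_t)-\mathbb E[X_0\mid X_t]\|^2\le\epsilon_{\rm score}^2t^2$. If $t<t_*$, the left side is at most $4de^{-1/(2t^2)}\le32dt^4$, which suffices.

Let $t\ge t_*$ and condition on $z_{<j}=v$. Let $p$ be the density of $X_t$, and let $p'$ be its density under the prior defining $m^v$. By Proposition 1(b), $\|p-p'\|_1\le2\zeta$.

Fix a coordinate $e$, and let $\varphi_\pm$ be the densities of $\mathcal N(\pm1,t^2)$. Splitting both priors by the sign of this coordinate gives
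$$p-p'=\varphi_+(y_e)G_+(y_{-e})+\varphi_-(y_e)G_-(y_{-e}).$$
Testing against $1$ and against $\mathrm{sign}(y_e)$ shows that
$$\|x\varphi_++x'\varphi_-\|_1\ge\frac{|x|+|x'|}{2(1\vee t)}\qquad\text{for all real }x,x'.$$
Hence $\|G_+\|_1+\|G_-\|_1\le4\zeta(1\vee t)$.

Let $m=\mathbb E[X_0\mid X_t,z_{<j}=v]$. Since $pm_e-p'm_e^v=\varphi_+G_+-\varphi_-G_-$,
$$\int p\,|m_e-m_e^v|^2\le2\big(\|pm_e-p'm_e^v\|_1+\|p-p'\|_1\big)\le12\zeta(1\vee t).$$
Sum over $e$, add $4d\zeta$ for decoding errors, and remove the conditioning on $v$ by Jensen's inequality. The total is at most $16d\zeta(1\vee t)$. For large $d$ and all $t\ge t_*$, this is below $\epsilon_{\rm score}^2t^2$. ∎

### B.3 The Proof of Theorem 2

We may assume $K\le d$. Take $u=4\lceil\log_2(20KP)\rceil$. If $u>d/\Gamma_d$ or $K\ge N$, then $K^2u\ge d/\Gamma_d$, which implies the theorem. So suppose $K\le N-1$.

Consider a query $(t,y)$ that depends only on $\mathcal F_i$ and the sampler's randomness. If $t<t_*$ or $j(t)\le i+1$, its answer is determined by $\mathcal F_{i+1}$. Otherwise the decoded word has length at least $i+1$. It is a path in the tree with probability at most $2^{-u/2}$, and if it is not, then $\hat m_t(y)=0$.

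By induction over iterations, the run agrees with one that depends only on $\mathcal F_K$, except with probability $KP2^{-u/2}$. By Lemma 1, the output is close to the support with probability at most $(KP+1)2^{-u/2}<1/10$, on average over trees. Thus the sampler fails to reach $q_0$ for some tree, a contradiction. ∎

## C The Proof for General Forward Processes

We may again assume $K\le d$. Put
$$\tau=\frac{\eta^2}{10^3d^2P},\qquad k=\big\lceil\log_2(10^3d/\eta^2)\big\rceil,\qquad Q'=dQ .$$
Let $u$ be the smallest multiple of $4$ above $C_1\log(Q'/\tau)$, where $C_1$ is a large absolute constant. Then $k^2u=O_A(\log^3d)\cdot\log(2PQ)$.

If $u>d/\Gamma_d$ or $Kk\ge N$, then $K^2k^2u\ge d/\Gamma_d$, and Theorem 1 follows. We therefore suppose $Kk\le N-1$ and derive a contradiction.

Use the tree and score of Appendix B. For each tree, choose parameters $a(\mathcal S)$ that make the network $\eta$-accurate. Project its output onto the unit ball, which does not increase the error, and call the result $\mathsf{Net}$. By Lemma 2, one evaluation reads at most $Q'$ sets.

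### C.1 The Stopped Denoiser

Composing the code with the forward process gives a kernel from $z$ to $(Y,F)$ that does not depend on the tree. Since $z$ takes finitely many values, we can fix finite densities $p(y\mid z)$ with respect to a common measure. We also fix versions $f(z,y)$ of $\mathbb E[F\mid z,Y=y]$ with norm at most $1$. Define
$$p_i(y)=\sum_z\nu_i(z)p(y\mid z),\qquad D_i(y)=\frac1{p_i(y)}\sum_z\nu_i(z)p(y\mid z)f(z,y),$$
with $D_i(y)=0$ if $p_i(y)=0$.

The true denoiser is $D_N$. Given $\mathcal F_i$, the input $Y$ has density $p_i$. For each fixed $y$, the sequence $p_i(y)$ is a nonnegative martingale.

Let $\iota(y)$ be the first $i\in[k,N-1]$ such that
$$p_l(y)\le p_{i-k}(y)/\tau\qquad\text{for all }l\in(i-k,i].$$
Let $\iota(y)=N$ if there is no such $i$. This is a stopping time. The *stopped denoiser* is $\hat D(y)=D_{\iota(y)}(y)$.

### C.2 Removing the Parameters

For $1\le i<N$, say that the network *enters at depth $i$* if, on input $Y$, it reads a set $S_v$ for which $v$ has prefix $z_{\le i}$. Its *censored output* $o_i$ is the symbol $\perp$ if it enters at depth $i$, and $\mathsf{Net}(Y)$ otherwise.

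**Lemma 3.** *Fix $1\le i<N$ and condition on $\mathcal F_i$. Let $\psi(z,Y,F,o_i)\in[-4,4]$. Suppose that $\mathbb E\psi\le\mu$ whenever the parameters and the rest of the tree are fixed arbitrarily and $z$ is drawn from $\nu_i$. Then $\mathbb E[\psi\mid\mathcal F_i]\le\mu+\tau$ in the true experiment, where $z$ follows the tree and the parameters are $a(\mathcal S)$.*

*Proof.* Given the tree, draw $m=\lceil100Q/\tau^2\rceil$ independent copies of $(z,Y,F)$. For a fixed string $a$, let $\psi_l^a$ be the value of $\psi$ on copy $l$.

Reveal the copies one at a time, together with the sets on their paths and the sets that the network reads. At any time, the unrevealed sets are independent and have their original law. Call a word of length $i$ *fresh* if no set in its subtree has been revealed. At most $m(Q'+1)$ words are not fresh, and each has $\nu_i$-probability at most $2^{-u/4}$.

If the next prefix $z_{\le i}$ is fresh, its continuation is uniform and independent of all sets outside its subtree. The censored output depends on the tree only through those outside sets. On this event, $(z,Y,F,o_i)$ therefore has the same law as when $z\sim\nu_i$ is drawn independently of the rest of the tree. Hence
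$$\mathbb E[\psi_l^a\mid\text{past}]\le\mu+8m(Q'+1)2^{-u/4}\le\mu+\tau/2 .$$

By the Azuma–Hoeffding bound on exponential moments, the average of the $m$ martingale differences is sub-Gaussian with variance proxy $16/m$. There are $2^Q$ strings $a$, so
$$\mathbb E[\psi\mid\mathcal F_i]\le\mathbb E\max_a\frac1m\sum_l\psi_l^a\le\mu+\frac\tau2+5\sqrt{Q/m}\le\mu+\tau .\qquad∎$$

### C.3 The Stopped Denoiser Is Accurate

**Lemma 4.** *On average over trees, $\mathbb E\|\hat D(Y)-D_N(Y)\|^2\le2\eta^2$.*

*Proof.* Let $\mathcal V$ be the event that $\iota(Y)<N$ and the network enters at depth $\iota(Y)$. We first show that $\mathcal V$ is rare.

For a word $v$ of length $i$, let $\bar p(y\mid v)$ be the uniform average of $p(y\mid z)$ over its extensions. The posterior probability of the true prefix, given $Y$ and $\mathcal F_i$, is
$$\pi_i=\nu_i(z_{\le i})\,\bar p(Y\mid z_{\le i})/p_i(Y). \tag{5}$$

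*Step 1: the network rarely enters an unlikely prefix.* For fixed parameters and a fixed tree, $Y$ determines at most $Q'$ prefixes of length $i$ whose subtrees are read. Apply Lemma 3 with $\psi=\mathbf 1\{o_i=\perp,\ \pi_i<\tau/Q'\}$ and $\mu=\tau$. This gives
$$\mathbb P(\text{the network enters at depth }i\text{ and }\pi_i<\tau/Q')\le2\tau. \tag{6}$$

*Step 2: the likelihood rarely drops.* Given $\mathcal F_i$, the input has density $p_i$. Thus, for $j<i$,
$$\mathbb P(p_i(Y)<\tau p_j(Y))\le\tau. \tag{7}$$

*Step 3: the hidden rates rarely match.* For $j+k<N$, let $E_j$ be the event that
$$\tau p_j(Y)\le p_i(Y)\le p_j(Y)/\tau\quad\text{and}\quad\pi_i\ge\tau/Q'\qquad\text{for all }i\in(j,j+k].$$
Condition on $(\mathcal F_j,z,Y)$. A uniform element of $S_v$ is uniform on $\Sigma$ whatever the value of $\rho_v$. Also, $Y$ depends on the tree only through $z$. Hence the rates $\rho_{z_{\le j}},\dots,\rho_{z_{\le j+k-1}}$ remain independent and uniform.

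By (5), the event $E_j$ confines each $\log_2\nu_i(z_{\le i})$ to an interval of length $\log_2(Q'/\tau^3)$ that is determined by the conditioning. Consecutive values of $\log_2\nu_i(z_{\le i})$ differ by one new rate. Therefore
$$\mathbb P(E_j)\le\Big(\frac{1+\log_2(Q'/\tau^3)}{u/4}\Big)^k\le2^{-k}. \tag{8}$$

On $\mathcal V$, the network enters at every depth up to $\iota$. So one of the events in (6) or (7) occurs, or else $E_{\iota-k}$ occurs. Thus
$$\mathbb P(\mathcal V)\le2N\tau+N^2\tau+N2^{-k}.$$

*Step 4: without entering, the network cannot improve on $\hat D$.* Let
$$\Delta_i=\mathbf 1\{\iota(Y)=i\}\,\langle\mathsf{Net}(Y)-D_i(Y),\,F-D_i(Y)\rangle\in[-4,4].$$
We have $\mathbb E\Delta_N=0$. For $i<N$, let $\psi_i=-4$ if $\iota(Y)=i$ and $o_i=\perp$, and let $\psi_i=\Delta_i$ otherwise. Given $\mathcal F_i$, this is a function of $(Y,F,o_i)$, and $\psi_i\le\Delta_i$.

If the tree and parameters are fixed and $z\sim\nu_i$, then $\mathbb E[F\mid Y]=D_i(Y)$, so $\Delta_i$ has mean zero. Lemma 3 now gives $\mathbb E\psi_i\le\tau$ in the true experiment. Consequently,
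$$\mathbb E\langle\mathsf{Net}-\hat D,\ D_N-\hat D\rangle=\sum_i\mathbb E\Delta_i\le N\tau+8\,\mathbb P(\mathcal V)\le\eta^2/2 .$$
Finally,
$$\|\hat D-D_N\|^2\le\|\mathsf{Net}-D_N\|^2+2\langle\mathsf{Net}-\hat D,\ D_N-\hat D\rangle .$$
Taking expectations proves the lemma. ∎

### C.4 The Proof of Theorem 1

Run the sampler with $\hat D$. Compare this with a second run that uses the same randomness and answers a query $y$ in iteration $l$ by $D_{\min\{\iota(y),\,lk\}}(y)$. In the second run, the queries of iteration $l$ depend on the tree only through $\mathcal F_{(l-1)k}$. The output depends on it only through $\mathcal F_{Kk}\subset\mathcal F_{N-1}$.

For such a query, Ville's maximal inequality gives
$$\mathbb P\Big(\max_{i>(l-1)k}p_i(y)>p_{(l-1)k}(y)/\tau\Big)\le\tau .$$
Outside this event, $\iota(y)\le lk$ and the two answers agree. So the runs differ with probability at most $KP\tau$. By Lemma 1, the true output is at distance less than $R/40$ from the support with probability at most $KP\tau+2^{-u/2}\le1/100$, on average over trees.

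By Markov's inequality, the trees on which the sampler reaches $q_0$ have probability at most $1/10$. By Lemma 4, the trees on which $\hat D$ is not $10\eta$-accurate have probability at most $1/50$. Some tree lies in neither set, which contradicts the hypothesis on the sampler. ∎

## D The Proof for the Predictor-Corrector Algorithm

### D.1 The Discrete Chain

The process $\xi(\theta)=\theta X_0+B_\theta$ has $\xi(\theta)/\theta\sim q_{1/\sqrt\theta}$. In its own filtration it is a unit-diffusion process with drift $m(\theta)=\mathbb E[X_0\mid\xi(\theta)]$, which is a bounded martingale.

Write $m_l=m(\theta_l)$. We have $\mathbb E\|X_0-m_l\|^2\le d/\theta_l$ and $nr\le4\Lambda$. Summation by parts gives
$$\sum_l\theta_l\,\mathbb E\|m_{l+1}-m_l\|^2\le d(1+nr)\le5d\Lambda. \tag{9}$$
By Assumption 2, $\theta_l\,\mathbb E\|\hat m_l-m_l\|^2\le\epsilon_{\rm score}^2\le1/n$.

Consider the chain $\xi_{l+1}=\xi_l+h_l\hat m_l(\xi_l)+\sqrt{h_l}Z_l$, started from $\mathcal N(0,\theta_0I)$. By Girsanov's theorem, the KL divergence of the true grid path from this chain is at most
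$$\frac{R^2}{2T^2}+\frac12\sum_lh_l\big(\mathbb E\|m_{l+1}-m_l\|^2+\mathbb E\|\hat m_l-m_l\|^2\big)\le\frac{\epsilon^2}2+\frac{r(5d\Lambda+1)}2\le4\epsilon^2 .$$
The two path laws are therefore within total variation $2\epsilon$.

### D.2 The Corrector Stage

Each term of $\mathcal E$ is at most $4rR^2/\delta^2\le1$, so $\mathcal E\le u+1$ at the cut. The weight $W$ is the likelihood ratio of the stopped chain with respect to the stopped draft. Since $W^2e^{-\mathcal E}$ is a stopped exponential martingale, $\mathbb EW^2\le e^{u+1}$. Thus
$$\mathbb E(W-M)_+\le\mathbb EW^2/M\le e^{-u}.$$

An accepted draft is consequently within total variation $e^{-u}$ of the stopped chain. Each draft is accepted with probability at least $1/(2M)$, so all drafts are rejected with probability at most $e^{-u}$.

There are at most $n$ stages. Without the cap on the number of stages, the algorithm therefore reproduces the chain within total variation $2ne^{-u}\le\epsilon$. A stage takes two iterations, each with at most $n\lceil2Mu\rceil\le e^{5u}$ calls.

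### D.3 The Number of Stages

Apply the cutting rule along the true path, and let $J$ be the number of segments. At most $3\Lambda+1$ segments end by doubling $\theta$ or by reaching $n$. Let $J_1$ count the others. For a segment $[i,i')$, put
$$V=\theta_i\max_{i\le l<i'}\|\hat m_l-\hat m_i\|^2 .$$
Since $\theta_{i'}\le4\theta_i$, a segment counted by $J_1$ satisfies $u\le4V\log(\theta_{i'}/\theta_i)$. The logarithms sum to at most $2\Lambda$. By Cauchy–Schwarz, $J_1^2\le(8\Lambda/u)\sum V$.

We also have
$$V\le3\theta_i\max_{i\le l<i'}\|m_l-m_i\|^2+6\sum_{i\le l<i'}\theta_l\|\hat m_l-m_l\|^2 .$$
The endpoints are stopping times. Doob's $L_2$ inequality on each segment and (9) give $\mathbb E\sum V\le60d\Lambda+6$. Hence $\mathbb EJ^2\le J_0^2$, and the true path exceeds the cap with probability at most $\epsilon$.

The three errors add up to $4\epsilon$. The expected number of stages is at most $J_0+3\epsilon(J_0/\sqrt\epsilon+1)=O(J_0)$. This proves Theorem 3. ∎

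**Proof of Corollary 1.** The lower bound is Theorem 1. For the upper bound, take $\epsilon=1/8$ and $\delta=R/(80\sqrt d)$, so that $n=O(d\log^2d)$. Let $Y=(i,X_{t_i})$ with $i$ uniform on $\{0,\dots,n-1\}$, and let $F=X_0/R$.

One score call and Tweedie's formula give accuracy $8\epsilon_{\rm score}\le\eta$. Conversely, a $10\eta$-accurate denoiser gives Assumption 2 on the grid with parameter $10\eta R\sqrt n/\delta\le n^{-1/2}$, for large $d$. Apply Theorem 3 with $u=C'd\log^2d/K^2$ for a large constant $C'$. Since $W_2(q_\delta,q_0)\le R/80$, the sampler reaches $q_0$. ∎

## E Auxiliary Lemma

Parts (i) and (ii) below are standard random hashing estimates. Part (iii) is what allows the transitions to be placed in order.

**Lemma 5.** *Let $(B^e,V^e)$, $e\in[n]$, $n\ge2$, be i.i.d. pairs, where $B^e$ is a bit and $h=H(B^e\mid V^e)$. Let $G$ be an independent, uniformly random invertible matrix over $\mathbb F_2$. Put $O=GB$ and $h_f=H(O_f\mid V,G,O_{<f})$. For $0<\gamma\le1$:*

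*(i) if $f\le n(h-\gamma)$, then $f-H(O_{\le f}\mid V,G)\le Cne^{-c\gamma^2n}$;*

*(ii) if $f\ge n(h+\gamma)$, then $H(B\mid V,G,O_{\le f})\le Cne^{-c\gamma^2n}$;*

*(iii) if $1/4\le h\le3/4$ and $1\le f<n$, then $0\le h_f-h_{f+1}\le C\log^2n/\sqrt n$.*

*Proof.* Let $\xi_e=-\log_2\mathbb P(B^e\mid V^e)$ and $\Xi=\sum_e\xi_e$. Since $\mathbb P(\xi_e\ge x)\le2^{1-x}$, Bernstein's inequality gives
$$\mathbb P(|\Xi-nh|\ge\gamma n/2)\le2e^{-c\gamma^2n}.$$
Let $Z_f$ be the conditional probability, given $(V,G)$, of the realized value of $O_{\le f}$. Two distinct vectors agree under the first $f$ rows of $G$ with probability at most $2^{-f}$. Hence
$$Z_f\ge2^{-\Xi},\qquad\mathbb E[Z_f-2^{-\Xi}\mid B,V]\le2^{-f}. \tag{10}$$

*(i) and (ii).* The two quantities equal $\mathbb E\log_2(2^fZ_f)$ and $\mathbb E\log_2(2^\Xi Z_f)$. By (10) and Jensen's inequality, they are at most $\mathbb E\log_2(1+2^{f-\Xi})$ and $\mathbb E\log_2(1+2^{\Xi-f})$. When $|\Xi-nh|<\gamma n/2$, the relevant integrand is at most $2^{1-\gamma n/2}$. On the complement, use Cauchy–Schwarz, the tail bound above and $\mathbb E\Xi^2\le Cn^2$.

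*(iii).* We first show that $\Xi$ is spread out. Since $h\ge1/4$, concavity of the binary entropy shows that the less likely posterior value occurs with probability at least $0.04$. Thus $\mathbb P(\xi_e\ge1)\ge0.04$. Markov's inequality gives $\mathbb P(\xi_e\le7/8)\ge1/7$. So no interval of length $1/10$ has probability above $0.96$.

The Kolmogorov–Rogozin inequality (Rogozin, 1961) states that a sum of $n$ i.i.d. variables with this property lies in any unit interval with probability at most $C/\sqrt n$.

Let $\pi$ be the posterior of $B$ given $V$, the first $f-1$ rows of $G$, and $O_{<f}$. Then $\pi(B)=2^{-\Xi}/Z_{f-1}$. Except with probability $2/n$, we have
$$Z_{f-1}\ge2^{1-f}/n\qquad\text{and}\qquad Z_{f-1}-2^{-\Xi}\le n2^{1-f}.$$
The first bound holds because $O_{<f}$ takes $2^{f-1}$ values, and the second follows from (10). If also $|\Xi-(f-1)|\ge2\log_2n$, then $\pi(B)\le1/n$ or $\pi(B)\ge1-1/n$.

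Put $\chi=\sum_b\pi(b)^2$ and $\omega=1-\max_b\pi(b)$. We obtain
$$\mathbb E[\chi\omega]\le\mathbb E[\pi(B)(1-\pi(B))]\le C\log n/\sqrt n. \tag{11}$$

The rows of $G$ are exchangeable, so
$$h_f-h_{f+1}=I(O_f;O_{f+1}\mid V,G,O_{<f})\ge0 .$$
Let $I_\pi$ be this mutual information for a fixed value of the conditioning that defines $\pi$, averaged over the remaining rows. Two distinct points in the support of $\pi$ agree under the next two rows with probability at most $1/4$. Shannon entropy dominates collision entropy, so
$$I_\pi\le\log_2(1+4\chi)\le6\chi .$$

If $\omega\ge1/2$, this is at most $12\chi\omega$. If $\omega<1/2$, then $\chi\ge1/4$, and $I_\pi$ is at most the binary entropy of $\omega$, which is at most $C(\omega+1/n)\log n$. In both cases $I_\pi\le C(\chi\omega+1/n)\log n$. Taking expectations and using (11) proves (iii). ∎
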